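# Near-optimality of cascaded constraint removal for high-dimensional interval predictors with Gaussian regressors and bounded symmetric unimodal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing the support constraints of a scenario program stage by stage gives sharp feasibility guarantees. In the worst case, however, it achieves only about a fraction $1/d$ of the possible cost reduction, where $d$ is the number of decision variables. We determine the performance of this cascade for minimum-width interval predictors with Gaussian regressors, in the limit where $d$ and the number of scenarios $m$ grow in proportion. Every complete stage converges to the solution of an explicit deterministic program. Suppose further that the response is linear, with bounded, symmetric, unimodal noise whose density is Lipschitz and bounded away from zero on its support. For large $m/d$, discarding a fraction $\epsilon$ of the scenarios then solves the chance-constrained program of level $\epsilon$ with error $O((d/m)\log^6(m/d))$ in both cost and violation probability. The number of removed scenarios need not be a multiple of $d$. If the density also has negative slope at the optimal half-width, some stage of the cascade is both cheaper and safer than the decision obtained by optimal discarding.

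*Keywords:* Scenario approach; Sampling-and-discarding; Chance constraints; High-dimensional asymptotics

## 1. Introduction

The scenario approach replaces an uncertain constraint by finitely many samples and bounds the probability that the resulting decision violates a new one (Calafiore, 2010; Campi & Garatti, 2008). Samples are discarded in order to lower the cost. When they are chosen optimally, the cost approaches that of the underlying chance-constrained program (Campi & Garatti, 2011), but making this choice is a combinatorial problem.

Romao, Margellos, and Papachristodoulou (2022) proposed a cascade of convex programs, each of which discards its entire support set, and proved a tight feasibility bound for it. Romao, Margellos, and Papachristodoulou (2023) extended the scheme to any number of removed scenarios, and Calafiore (2026a, 2026b) placed such bounds in a general framework. These results concern feasibility. On the side of cost, every support set contains a constraint violated by any cheaper decision, an observation used for outlier removal by Sim and Hartley (2006). This gives a guarantee that loses a factor $d$, and Section 4.1 shows that the loss can occur.

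Here we ask what the cascade achieves when $d$ is comparable to $m$, which is the regime where rounding to a multiple of $d$ matters. We study the regression version of the minimum-width interval example of Romao et al. (2023), with Gaussian regressors and $m/d\to\alpha$. There are three results.

- Theorem 1 gives the exact limit of the cost and of the violation probability at every complete stage.
- Theorem 2 concerns a linear response with bounded, symmetric, unimodal and sufficiently regular noise. It shows that the cascade approaches the chance-constrained optimum as $\alpha$ grows. The error is $O(\alpha^{-1}\log^6\alpha)$ if the noise density is bounded away from zero on its support.
- Theorem 3 shows that, in the latter case and under a slope condition, optimal discarding stays at a distance of order at least $\alpha^{-2/3}/\log^2\alpha$ from the optimal trade-off curve. It is therefore strictly dominated by the cascade for large $\alpha$.

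A single stage is analyzed by the Gaussian comparison method of Gordon (1985) and Thrampoulidis, Oymak, and Hassibi (2015); see Stojnic (2024) for random linear programs. Celentano, Cheng, Pananjady, and Verchand (2025) study deterministic recursions for sequences of Gaussian optimization problems, and Calder and Smart (2020) obtain the fixed-dimensional limit of the related convex hull peeling. The exponent $2/3$ reflects the cube-root behavior of least median of squares, which is known in fixed dimension (Kim & Pollard, 1990). Our main contribution is to control the c.ascade over many stages. We show that the estimation error at each stage is, up to negligible terms, a convex combination of earlier errors plus a new orthogonal component.

Sections 2 and 3 describe the program and the removal scheme. Section 4 states Theorems 1 and 2, and Section 5 contains the comparison with optimal discarding. All proofs are in the Appendices.

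## 2. Background on the scenario approach theory

Let $S=\{\delta_1,\dots,\delta_m\}$ be independent samples from a distribution $\mathbb P$, where $\delta=(y,z,u)\in\mathbb R\times\mathbb R^s\times\mathbb R^p$. Given a set $R(S)$ of $r$ removed scenarios, consider

$$
\begin{aligned}
&\underset{x=(h,\beta,w)}{\text{minimize}}\quad h\\
&\text{subject to}\quad |y-z^\top\beta-u^\top w|\le h,\qquad \delta\in S\setminus R(S).
\end{aligned}\tag{1}
$$

This linear program has $d=1+s+p$ variables and returns an interval predictor of half-width $h$ (Garatti, Campi, & Carè, 2019). For $p=0$ and $z=1$ it returns the shortest interval containing the retained responses.

**Assumption 1.**

a. The vector $u$ is standard normal and independent of $(y,z)$.

b. The dimension $s\ge0$ and the law of $(y,z)$ do not depend on $p$, and this law has finite second moments.

c. The response $y$ has a conditional density given $z$, and $\mathbb P\{z^\top\beta=0\}=0$ for $\beta\ne0$.

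A change of variables shows that costs and violation probabilities are unaffected if $u$ has any other nonsingular covariance, or if a linear function of $(z,u)$ is added to $y$. Our results therefore cover these cases as well.

**Definition 1** (*Violation probability*). For $x=(h,\beta,w)$, let $V(x)=\mathbb P\{|y-z^\top\beta-u^\top w|>h\}$. The chance-constrained optimum at level $\epsilon$ is $J(\epsilon)=\inf\{h:V(h,\beta,w)\le\epsilon\text{ for some }\beta,w\}$.

**Definition 2** (*Support set*). The support set of (1) consists of the retained scenarios whose individual removal changes the solution.

Under Assumption 1, almost surely, any set of at least $d$ scenarios gives a unique solution and exactly $d$ support scenarios (Appendix A, Step 1).

If the solution $x^\star$ violates all removed scenarios, Campi and Garatti (2011) give

$$
\mathbb P^m\{V(x^\star)>\epsilon\}\le\binom{r+d-1}{r}\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.\tag{2}
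$$

## 3. Removing scenarios by a cascade

Let $P_0$ be (1) with nothing removed, and obtain $P_{k+1}$ from $P_k$ by removing its support set. Write $x_k^\star=(\hat h_k,\hat\beta_k,\hat w_k)$ for the solution of $P_k$.

Given $r=q_1d+q_2$ with $0\le q_2<d$, remove $q_2$ support scenarios from $P_{q_1}$. The solution of the resulting program is the final decision $x^\star$, with cost $h^\star$. When these $q_2$ scenarios are selected by a fixed ordering, Romao et al. (2023) obtain

$$
\mathbb P^m\{V(x^\star)>\epsilon\}\le\sum_{i=0}^{\lceil r\rceil_d+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i},\tag{3}
$$

where $\lceil r\rceil_d=d\lceil r/d\rceil$. Our proofs use neither (2) nor (3), and the $q_2$ scenarios may be chosen in any way.

## 4. Performance of the cascade

### 4.1. A motivating example

A decision that violates at most $k$ scenarios satisfies one of the $k+1$ disjoint support sets of $P_0,\dots,P_k$. Its cost is therefore at least $\hat h_k$. Thus removing $kd$ scenarios by the cascade is at least as good as removing $k$ optimally.

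For general programs this factor $d$ is real. Let $\delta=(i,t)$ be uniform on $\{1,\dots,d\}\times[0,1]$, and minimize $x_1+\eta(x_2+\dots+x_d)$ over $x\ge0$, subject to $x_i\ge t$, with $\eta>0$ small. Each stage removes one scenario of every type. If $m\to\infty$ and $r/m\to\epsilon<1/d$, the cascade lowers the cost by $\epsilon(1+(d-1)\eta)$. Spending the same violation probability on $x_1$ alone lowers it by $d\epsilon$.

Program (1) presents a different danger. Each stage is fitted to only $d$ extreme scenarios, and its error determines which scenarios survive. These errors could build up over the stages. We will show that they remain small.

### 4.2. Main results

Let $G=(G_0,G_1,\dots)$ have independent standard normal entries, independent of $(y,z)$, and let $e_0,e_1,\dots$ be the coordinate vectors. Let $K_{-1}$ be the sure event. Recursively, let $(h_k,\beta_k,v_k)$ solve

$$
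\begin{aligned}
&\text{minimize}\quad h\quad\text{over }\ h\ge0,\ \ \beta\in\mathbb R^s,\ \ v=v'+\sigma e_k,\ \ v'\in\operatorname{span}\{e_j:j<k\},\ \ \sigma\ge0,\\
&\text{subject to}\quad \alpha\,\mathbb E\big[(|y-z^\top\beta-v^\top G|-h)_+^2\,1_{K_{k-1}}\big]\le\sigma^2 .
\end{aligned}\tag{4}
$$

Denote the optimal $\sigma$ by $\sigma_k$, and set

$$
W_k=v_k^\top G,\qquad Y_k=y-z^\top\beta_k-W_k,\qquad K_k=K_{k-1}\cap\{|Y_k|\le h_k\}.
$$

**Theorem 1.** *Under Assumption 1, let $d\to\infty$ and $m/d\to\alpha\in(1,\infty)$. For every integer $0\le k<\alpha-1$, problem (4) has a unique solution. It satisfies $h_k>0$, $\sigma_k>0$ and $\mathbb P(K_k)=1-(k+1)/\alpha$. In probability,*

$$
\hat h_k\to h_k,\qquad \hat\beta_k\to\beta_k,\qquad \hat w_j^\top\hat w_k\to v_j^\top v_k\ \ (j\le k),\qquad V(x_k^\star)\to\mathbb P\{|Y_k|>h_k\}.
$$

For $k\ge1$, the event $\{|Y_0|>h_0,\ |Y_k|\le h_k\}$ has positive probability. The limiting violation probability is therefore strictly below the level $(k+1)/\alpha$ certified by (3). The next result bounds this gap, together with the loss in cost.

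**Assumption 2.** Up to a linear function of the regressors, $y$ equals a noise $\xi$ that is independent of $(z,u)$. Its density $f$ is even, vanishes outside $(-1,1)$, is Lipschitz on $(-1,1)$, and is nonincreasing on $[0,1)$. For some $c_0>0$ and $\nu\ge1$, we have $f(1-t)\ge c_0t^{\nu-1}$ for $0<t\le1$.

Uniform and symmetrically truncated normal noise have $\nu=1$. Triangular noise has $\nu=2$.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\epsilon\in(0,1)$. There are $C$ and $\alpha_0$, depending only on $\epsilon$ and the data in Assumption 2, with the following property. Let $d\to\infty$, $m/d\to\alpha\in[\alpha_0,\infty)$ and $r/m\to\epsilon$. With probability tending to one, for every choice of the last $q_2$ removed scenarios,*

$$
|h^\star-J(\epsilon)|+|V(x^\star)-\epsilon|\le C\,\alpha^{-1/\nu}\log^6\alpha.\tag{5}
$$

For $\nu=1$, the error in (5) has the same order as the rounding in (3), up to logarithms. In every sufficiently large dimension, accuracy $\eta$ is reached with $O(d\,\eta^{-1}\log^6\eta^{-1})$ scenarios, and the number of linear programs does not depend on $d$.

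The proof does not assume that $w$ is small. It first derives this from (4) and the Gaussian logarithmic Sobolev inequality. It then shows, by induction on scales, that nearby stages have nearly the same error.

## 5. Comparison with optimal discarding

Optimal discarding returns a decision $\tilde x$ of least cost $\tilde h$ among those that violate at most $r$ scenarios. Under Assumption 2, the least violation probability attainable at cost $h$ is $\bar V(h)=\mathbb P\{|\xi|>h\}$; see (B.1). Hence $V(\tilde x)-\bar V(\tilde h)$ measures how far $\tilde x$ lies from the optimal trade-off curve.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\nu=1$, and fix $\epsilon\in(0,1)$. Suppose that $f$ is continuously differentiable near $J(\epsilon)$, with $f'(J(\epsilon))<0$. There are $c>0$ and $\alpha_0$ with the following property. Let $d\to\infty$, $m/d\to\alpha\in[\alpha_0,\infty)$ and $r/m\to\epsilon$. With probability tending to one,*

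$$
V(\tilde x)-\bar V(\tilde h)\ge \frac{c\,\alpha^{-2/3}}{\log^2\alpha},\tag{6}
$$

*and some stage $k$ of the cascade, run on the same scenarios, satisfies both $\hat h_k<\tilde h$ and $V(x_k^\star)<V(\tilde x)$.*

The comparison concerns true violation probabilities, so it cannot be reversed by sharpening (2). The dominating stage removes slightly more than $r$ scenarios. Optimal discarding loses because it fits the accidents of the sample near the boundary of the interval.

## 6. Conclusion

For interval predictors with Gaussian regressors, the cascade has an explicit limit when $m$ and $d$ grow in proportion. Under Assumption 2 it approaches the chance-constrained optimum as $m/d$ increases. Under the conditions of Theorem 3 it attains a better trade-off than optimal discarding.

The results do not cover $m\to\infty$ at fixed $d$, and Theorems 2 and 3 do not cover unbounded or asymmetric noise. For a partially removed support set we have the bound (5), but not an exact limit.

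## Appendix A. Proof of Theorem 1

*Step 1: The law of the retained scenarios*

By Assumption 1, almost surely any $d-1$ of the vectors $(z_i,u_i)$ are linearly independent. Moreover, almost surely no $d$ responses can be fitted exactly and no decision makes $d+1$ constraints active, because either event confines the responses to finitely many proper subspaces.

Consider (1) on at least $d$ scenarios. Its value is positive, so its multipliers give a nontrivial linear dependence among the active regressors. Exactly $d$ constraints are thus active, all with positive multipliers. By complementary slackness the solution is unique. These $d$ scenarios form the support set, and they alone give the same solution.

Let $\hat K_k$ be the set of $\delta$ satisfied by all of $x_0^\star,\dots,x_k^\star$.

**Lemma 4.** *Given the indices and values of the support scenarios of $P_0,\dots,P_k$, the other scenarios are independent with law $\mathbb P(\cdot\mid\hat K_k)$.*

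**Proof.** Fix disjoint index sets $I_0,\dots,I_k$ of size $d$, and let $x(I_j)$ be the solution computed from $I_j$ alone. These are the successive support sets if and only if each $x(I_j)$ satisfies all scenarios outside $I_0\cup\dots\cup I_j$. Given the scenarios in $\bigcup_jI_j$, this imposes the same condition separately on each remaining scenario. ∎

*Step 2: A single stage*

We use the Gaussian min–max theorem of Thrampoulidis et al. (2015). Let the matrix $A$ and the vectors $g,g'$ have independent standard normal entries. Let $w,\lambda$ range over compact sets, and let $\psi$ be continuous. Put

$$
\Phi=\min_w\max_\lambda\ \{\lambda^\top Aw+\psi(w,\lambda)\},\qquad
\phi=\min_w\max_\lambda\ \{\|w\|g^\top\lambda+\|\lambda\|g'^\top w+\psi(w,\lambda)\}.
$$

Then $\mathbb P\{\Phi<t\}\le2\mathbb P\{\phi\le t\}$. If the sets are convex and $\psi$ is convex–concave, then also $\mathbb P\{\Phi>t\}\le2\mathbb P\{\phi\ge t\}$.

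**Proposition 5.** *Let $(y,\zeta)$ be square integrable. Suppose that $y-\zeta^\top b$ has no atoms for any $b$, and that $\zeta^\top b\neq0$ almost surely for $b\ne0$. Let $K$ and $K^N$ be events determined by $(y,\zeta)$, with $\mathbb P(K)>0$ and $\mathbb P(K^N\triangle K)\to0$. For $a>1$ and an independent standard normal $\Gamma$, put*

$$
F(h,b,\sigma)=\Big(a\,\mathbb E\big[(|y-\zeta^\top b-\sigma\Gamma|-h)_+^2\,\big|\,K\big]\Big)^{1/2}-\sigma,\qquad h,\sigma\ge0 .
$$

*(a) Minimizing $h$ subject to $F\le0$ gives a unique solution $(h_*,b_*,\sigma_*)$. Moreover, $h_*>0$, $\sigma_*>0$, and $F(h_*,\cdot,\cdot)\ge0$.*

*(b) Draw $N$ independent copies of $(y,\zeta)$ conditioned on $K^N$, and append independent standard normal regressors of dimension $n$, where $N/n\to a$. The solution $(\hat h,\hat b,\hat w)$ of (1) on these data satisfies $(\hat h,\hat b,\|\hat w\|)\to(h_*,b_*,\sigma_*)$ in probability.*

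**Proof.** *Item (a).* Expectations here are conditional on $K$. The function $F$ is convex and continuous, and $F(h,0,1)<0$ for large $h$. Also,

$$
F(h,b,\sigma)\ge(\sqrt a-1)\big(\mathbb E(\zeta^\top b)^2+\sigma^2\big)^{1/2}-\sqrt a\,\big((\mathbb Ey^2)^{1/2}+h\big),
$$

so the minimum is attained. Since $F(0,\cdot,\cdot)>0$, we have $h_*>0$. Minimality then gives $F(h_*,\cdot,\cdot)\ge0$.

If a solution had $\sigma=0$, then $|y-\zeta^\top b|<h_*$ almost surely. Dominated convergence would give $F(h_*,b,\sigma)/\sigma\to-1$ as $\sigma\downarrow0$, a contradiction.

Given two solutions, $F$ vanishes at their midpoint. By the equality case of Minkowski's inequality, the two variables $(|y-\zeta^\top b_i-\sigma_i\Gamma|-h_*)_+$ are proportional. For almost every $(y,\zeta)$ they therefore vanish on the same interval of values of $\Gamma$. The half-lengths are $h_*/\sigma_i$, so $\sigma_1=\sigma_2$. Comparing the centers gives $b_1=b_2$.

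*Item (b).* Collect the data in $\mathbf y$, $Z$ and the Gaussian matrix $-A$. A decision is feasible precisely when

$$
\mathcal R_h(b,w)=\big\|(|\mathbf y-Zb+Aw|-h)_+\big\|=\max_{\|\lambda\|\le1}\ \big\{\lambda^\top(\mathbf y-Zb+Aw)-h\|\lambda\|_1\big\}
$$

vanishes. For fixed $h$ and $b$, define

$$
F_N(\sigma)=n^{-1/2}\Big(\big\|(|\mathbf y-Zb+\sigma g|-h)_+\big\|-\sigma\|g'\|\Big).
$$

The summands are uniformly integrable, so the law of large numbers gives $F_N(\sigma)\to F(h,b,\sigma)$ in probability. The functions $F_N$ are convex and their limit is coercive. Hence their infima over any closed $I\subset[0,\infty)$ converge too. We apply the min–max theorem conditionally on $(\mathbf y,Z)$.

First let $h>h_*$ and $b=b_*$, so that $F(h,b_*,\sigma_*)<0$. Let $w$ range over the ball of radius $\sigma_*$. At $w=-\sigma_*g'/\|g'\|$, the objective defining $\phi$ is at most $\|\lambda\|\sqrt nF_N(\sigma_*)$. Thus $\mathbb P\{\phi>0\}\to0$. Letting $t\downarrow0$ in the second comparison shows that some $(h,b_*,w)$ is feasible with probability tending to one.

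Next suppose that $\inf_{\sigma\in I}F(h,b,\sigma)>c>0$. Whenever $F_N(\|w\|)>0$, the inner maximum defining $\phi$ equals $\sqrt nF_N(\|w\|)$. Apply the first comparison on $\{w:\|w\|\in I\cap[0,R]\}$ and let $R\to\infty$. With probability tending to one,

$$
\mathcal R_h(b,w)\ge c\sqrt n\qquad\text{whenever }\|w\|\in I.
$$

The function $\mathcal R_h$ is Lipschitz in $b$ with constant $\|Z\|=O_{\mathbb P}(\sqrt n)$. A finite net therefore makes this infeasibility uniform over any compact set of $b$ on which the hypothesis holds.

Fix $\varrho>0$ and take $h>h_*$ sufficiently close to $h_*$. By (a) and the last two paragraphs, with probability tending to one the feasible set at level $h$:

- contains a point with $b=b_*$;
- contains no point with $\|b-b_*\|=\varrho$;
- contains no point with $\|b-b_*\|\le\varrho$ and $\big|\|w\|-\sigma_*\big|\ge\varrho$.

This set is convex and contains $(\hat b,\hat w)$. Hence $\hat h\le h$, $\|\hat b-b_*\|<\varrho$ and $\big|\|\hat w\|-\sigma_*\big|<\varrho$. Finally, the infeasibility statement with $I=[0,\infty)$ excludes every fixed level below $h_*$. ∎

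*Step 3: Induction on the stages*

Assume the theorem for the stages before $k$, and condition on their support scenarios. Let $G_0,\dots,G_{k-1}$ be the coordinates of $u$ in the Gram–Schmidt basis of $\hat w_0,\dots,\hat w_{k-1}$. The coordinates of $\hat w_j$ in this basis converge to $v_j$. Thus $\hat K_{k-1}$ is an event determined by $(y,z,G_0,\dots,G_{k-1})$, and $\mathbb P(\hat K_{k-1}\triangle K_{k-1})\to0$. By passing to subsequences, we may take these convergences to be almost sure.

By Lemma 4, the remaining $p-k$ coordinates of each retained regressor are still independent standard normals. Apply Proposition 5 with

$$
\zeta=(z,G_0,\dots,G_{k-1}),\qquad N=m-kd,\qquad a=\alpha-k=\alpha\,\mathbb P(K_{k-1}).
$$

Its limiting problem is (4), and the asserted convergences follow.

It remains to compute $\mathbb P(K_k)$. Define

$$
\Lambda_k=\operatorname{sign}(Y_k)\,(|Y_k|-h_k)_+\,1_{K_{k-1}}.
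$$

At $h=h_k$, the left side of the constraint in (4) minus its right side attains its minimum, zero, at an interior point. Differentiating in $v$ gives

$$
\alpha\,\mathbb E\Lambda_k^2=\sigma_k^2,\qquad \alpha\,\mathbb E[\Lambda_kG]=-\sigma_ke_k.\tag{A.1}
$$

Gaussian integration by parts gives $\mathbb E[\Lambda_kG_k]=-\sigma_k\mathbb P\{\Lambda_k\ne0\}$. Therefore $\mathbb P(K_{k-1}\setminus K_k)=1/\alpha$. ∎

## Appendix B. Proof of Theorem 2

Steps 1–4 concern the deterministic recursion (4) for large $\alpha$. Step 5 returns to the scenario program.

*Step 1: Preliminaries*

Take $y=\xi$. Constants $c,C>0$ depend only on $\epsilon$ and the data in Assumption 2, and may change from line to line.

The function $\kappa_h(t)=\mathbb P\{|\xi-t|>h\}-\bar V(h)$ is even, and $\kappa_h'(t)=f(h-t)-f(h+t)\ge0$ for almost every $t\ge0$. Hence

$$
V(h,\beta,w)=\bar V(h)+\mathbb E\,\kappa_h(z^\top\beta+u^\top w)\ge\bar V(h),\tag{B.1}
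$$

and $J=\bar V^{-1}$. For $h\le J(\epsilon/4)$ we have $\kappa_h(t)\le Ct^2$. On $[0,J(\epsilon/4)]$ the density is bounded away from zero, so $\bar V$ is bi-Lipschitz there.

Put

$$
L=\log\alpha,\qquad \omega=1-J(1/\alpha),\qquad \bar k=\lfloor(1+\epsilon)\alpha/2\rfloor-1.
$$

Assumption 2 gives $c/\alpha\le\omega\le C\alpha^{-1/\nu}$. All stages below satisfy $k\le\bar k$. We call a quantity *negligible* if it is $O(\alpha^{-n})$ for every $n$, uniformly in the stages, and write $\doteq$ for equality up to negligible terms.

By uniqueness in (4) and the symmetry $(\xi,G)\mapsto(-\xi,-G)$, induction gives $\beta_k=0$. The same symmetry turns (A.1) and $\mathbb P\{\Lambda_k\neq0\}=1/\alpha$ into

$$
2\alpha\,\mathbb P\{\Lambda_k>0\}=1,\qquad 2\alpha\,\mathbb E(\Lambda_k)_+^2=\sigma_k^2,\qquad 2\alpha\,\mathbb E[(\Lambda_k)_+G]=-\sigma_ke_k.\tag{B.2}
$$

Set $h_{-1}=1$, $v_{-1}=0$ and $W_{-1}=0$. The point $(h_{k-1},0,v_{k-1})$ is feasible in (4) with $\sigma=0$, so it is not optimal. Thus $\Delta_k=h_{k-1}-h_k>0$. Also, $\bar V(h_k)\le\mathbb P\{|Y_k|>h_k\}\le(k+1)/\alpha$, so $h_k\ge c$.

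Define

$$
\mathcal G=\big\{|W_i-W_j|\le L\|v_i-v_j\|\ \text{ for all }-1\le i<j\le\bar k\big\}.
$$

Its complement has negligible probability. Finally, let $\psi(t)=\mathbb P\{\xi>1-t\}$ for $t\in[0,1]$. This function is convex and strictly increasing, with $\psi(0)=0$ and $\psi(\omega)=1/(2\alpha)$. Every subinterval of $[0,1]$ of length $t$ has probability at least $\psi(t)$.

*Step 2: The errors remain small*

We first record a consequence of the inequality of Gross (1975), which states that $\operatorname{Ent}(\phi^2)\le2\,\mathbb E\|\nabla\phi\|^2$ for standard Gaussian measure. Here $\operatorname{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$.

**Lemma 6.** *For a nonnegative Lipschitz function $T$ of a standard normal vector and any $\lambda>0$,*

$$
\tfrac{\lambda}{3}\,\mathbb ET^3\le\mathbb E\big[T\|\nabla T\|^2\big]+\tfrac19e^{3\lambda-1}(\mathbb ET)^3 .
$$

**Proof.** Assume $T\not\equiv0$, and let $a=\mathbb ET^3$ and $b=\mathbb ET$. Jensen's inequality for $\log T^{-2}$ under the density $T^3/a$ gives $\operatorname{Ent}(T^3)\ge\frac a2\log(a/b^3)$. Taking $\phi=T^{3/2}$, we get $\mathbb E[T\|\nabla T\|^2]\ge\frac a9\log(a/b^3)$. Now use $\max_{x>0}x(3\lambda-\log x)=e^{3\lambda-1}$. ∎

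Write $f(x)=\mu((|x|,1])$, where the measure $\mu$ has the bounded density $-f'$ on $(0,1)$ and an atom of mass $f(1-)$ at $1$. Put $B_j=h_j+W_j$. For a fixed stage $k$ and $\eta\in(0,1]$, define

$$
T_\eta=\big(\min\{\eta,B_0,\dots,B_{k-1}\}-B_k\big)_+ .
$$

Let $I_\eta=j$ if this minimum is $B_j$, and $I_\eta=-1$ if it is $\eta$. Ties have probability zero. On $\{T_\eta>0\}$, the gradient with respect to $G$ is $\nabla T_\eta=v_{I_\eta}-v_k$. With the notation $\langle X\rangle=2\alpha\int\mathbb E[X_\eta1_{\mathcal G}]\,\mu(d\eta)$, set

$$
p_{kj}=\frac{\langle T\,1_{\{I=j\}}\rangle}{\langle T\rangle}\quad(-1\le j<k),\qquad
D_k=\sum_jp_{kj}\|v_j-v_k\|^2,\qquad b_k=\mathbb E[T_11_{\mathcal G}].
$$

The $p_{kj}$ form a probability vector, and $D_k\ge\sigma_k^2$.

**Proposition 7.** *For large $\alpha$ and all $k\le\bar k$, we have $\|v_k\|^2\le20\,\omega$ and*

$$
v_k\doteq\sum_{j=-1}^{k-1}p_{kj}v_j+\sigma_ke_k.\tag{B.3}
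$$

*For each fixed $\lambda>0$, up to a negligible term,*

$$
\lambda\sigma_k^2\le D_k+\tfrac19e^{3\lambda-1}b_k^2.\tag{B.4}
$$

**Proof.** We use induction on $k$. Put $\ell=L\sqrt{20\omega}$. On $\mathcal G$ we have $|W_j|\le\ell$ for $j<k$.

We begin with a crude bound. Suppose $\|v_k\|>2\ell$. Then $\mathcal G\cap\{W_k\le-2\ell\}$ has probability at least $0.1$. On this event, every $\xi\in(h_k-2\ell,h_k-\ell)$ gives $\Lambda_k>0$. By (B.2) and convexity,

$$
\psi(\omega)\ge0.1\,\psi(\ell)\ge0.1\,(\ell/\omega)\,\psi(\omega),
$$

which is false for large $\alpha$. Thus $\|v_k\|\le2\ell$, and on $\mathcal G$ we have $|W_j|<h_j$ for all $0\le j\le k$.

On $\mathcal G$, therefore, the event $\{\Lambda_k>0,\ |\xi|\le\eta\}$ says exactly that $\xi\in(B_k,B_k+T_\eta]$, and in that case $\Lambda_k=\xi-B_k$. Both $|\Lambda_k|$ and $T_\eta$ are at most $1+|W_k|$, so contributions from $\mathcal G^c$ are negligible by the Cauchy–Schwarz inequality. Integrating over $\xi$ in (B.2) gives

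$$
\langle T\rangle\doteq1,\qquad \tfrac13\langle T^3\rangle\doteq\sigma_k^2,\qquad \tfrac12\langle T^2G\rangle\doteq-\sigma_ke_k .
$$

Integration by parts gives $\frac12\mathbb E[T_\eta^2G]=\mathbb E[T_\eta\nabla T_\eta]$, which proves (B.3). Integrating Lemma 6 against $2\alpha\mu$, and using $\mathbb ET_\eta\le\mathbb ET_1\doteq b_k$, proves (B.4).

For any $o\perp e_k$ with $\|o\|\le1$, expanding squares and using (B.3) yields

$$
\|v_k-o\|^2\doteq\sum_jp_{kj}\|v_j-o\|^2+2\sigma_k^2-D_k.\tag{B.5}
$$

Take $o=0$, and $\lambda=2$ in (B.4). Up to a negligible term, $\|v_k\|^2\le\max_{j<k}\|v_j\|^2+17b_k^2$. The same inequality holds at all earlier stages.

Jensen's inequality gives $\psi(b_k)\le\mathbb P\{\Lambda_k>0\}=\psi(\omega)$, so $b_k\le\omega$. On $\mathcal G$, the intervals of values of $\xi$ that give $\Lambda_j>0$, for $j\le k$, are disjoint subsets of $[0,1]$. Hence $\sum_{j\le k}b_j\le1$. Summing over the stages gives $\|v_k\|^2\le17\omega$ plus a negligible term, which completes the induction. ∎

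*Step 3: Estimates for one stage*

The event $K_k$ contains $\mathcal G\cap\{|\xi|\le h_k-\ell\}$. Hence $\bar V(h_k-\ell)\ge k/\alpha$, and $h_k+\ell\le J(\epsilon/4)$ whenever $k\ge\epsilon\alpha/3$.

**Lemma 8.** *For large $\alpha$, $\epsilon\alpha/2\le k\le\bar k$ and $0\le j<k$:*

*(a) $c/\alpha\le b_k\le C/\alpha$;*

*(b) $p_{k,-1}\le C\Delta_k$;*

*(c) $\|v_j-v_k\|\le C(\alpha\Delta_k)^2(h_j-h_k)$;*

*(d) $\sum_{i\ge0}p_{ki}(h_i-h_k)^2\le CL^2D_k$.*

**Proof.** Put $U=T_11_{\mathcal G}$. The interval $(B_k,B_k+U]$, when nonempty, lies in $[0,J(\epsilon/4)]$, where $c\le f\le C$. Thus (a) follows from the first identity in (B.2).

The other two identities give $\mathbb E[(\Lambda_k)_+W_j]=0$ and $\mathbb E[(\Lambda_k)_+(\Lambda_k+W_k)]=0$. Since $\xi=h_k+W_k+\Lambda_k$ when $\Lambda_k>0$,

$$
\mathbb E[(\Lambda_k)_+(B_j-\xi)]=(h_j-h_k)\,\mathbb E(\Lambda_k)_+ .
$$

The integrand on the left is nonnegative. When $U>0$ we have $B_j-B_k\ge U$, so $\int_0^Ux(B_j-B_k-x)\,dx\ge U^2(B_j-B_k)/6$. On the right, $\mathbb E(\Lambda_k)_+\le C\,\mathbb EU^2$, because $\mathbb EU^2\ge c/\alpha^2$ absorbs the negligible term. Consequently,

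$$
\mathbb E[U^2(B_j-B_k)]\le C(h_j-h_k)\,\mathbb EU^2.\tag{B.6}
$$

For $j=k-1$ this gives $\mathbb EU^3\le C\Delta_k\mathbb EU^2$. The Cauchy–Schwarz inequality then gives $\mathbb EU^2\le C\Delta_kb_k$. On $\mathcal G$, the equality $I_\eta=-1$ requires $\eta<1$, where $\mu$ has a bounded density. So $p_{k,-1}\le C\alpha\,\mathbb EU^2$, which proves (b).

By (B.6) and Markov's inequality, the event $E=\{0\le B_j-B_k\le2C(h_j-h_k)\}$ carries at least half of $\mathbb EU^2$. Hölder's inequality gives

$$
\tfrac12\mathbb EU^2\le(\mathbb EU^3)^{2/3}\,\mathbb P(E)^{1/3},
\qquad\text{and hence}\qquad
c/\alpha^2\le\mathbb EU^2\le C\Delta_k^2\,\mathbb P(E).
$$

The variable $B_j-B_k$ is normal with standard deviation $\|v_j-v_k\|$. Thus $\mathbb P(E)\le C(h_j-h_k)/\|v_j-v_k\|$, which proves (c).

Finally, on $\mathcal G\cap\{I_\eta=i,\ T_\eta>0\}$ with $i\ge0$, we have $h_i-h_k\le T_\eta+L\|v_i-v_k\|$. Since $\langle T^3\rangle\le3\sigma_k^2\le3D_k$, item (d) follows. ∎

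*Step 4: Nearby stages have nearly the same error*

Call $(\rho,k_0)$ *admissible* if

$$
\|v_j-v_k\|\le\max\Big\{\rho,\ \frac{h_j-h_k}{2L}\Big\}\qquad\text{for }0\le j\le k,\quad k_0\le k\le\bar k.
$$

**Proposition 9.** *For large $\alpha$, let $(\rho,k_0)$ be admissible, with $k_0\ge\epsilon\alpha/2$ and $\omega L^5\le\rho\le10\sqrt\omega$. Then:*

*(a) $0\le(k+1)/\alpha-\bar V(h_k)\le CL\rho$ for $k_0\le k\le\bar k$;*

*(b) $(\rho/2,k_1)$ is admissible, where $k_1=k_0+\lceil C\alpha\rho L^4\rceil$.*

**Proof.** *Item (a).* By admissibility,

$$
\mathcal G\cap\{|Y_k|\le h_k-L\rho\}\subset K_k\subset\{|Y_k|\le h_k\}.
$$

The variable $Y_k$ has density at most $f(0)$, and $0\le\mathbb P\{|Y_k|>h_k\}-\bar V(h_k)\le C\|v_k\|^2\le C\omega$. This proves (a).

*Item (b).* We call $h_i$ the height of the index $i$. All $o(\cdot)$ terms refer to $\alpha\to\infty$ and are uniform in $\rho$, $k_0$ and the indices.

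*(Setting.)* Let $i>k_0$. If $j\ge0$ and $h_j-h_{i-1}>2L\rho$, admissibility gives $B_j>B_{i-1}$ on $\mathcal G$, so $p_{ij}=0$. Item (a) gives $\Delta_i\le CL\rho$. Choose $t=C_1L\rho$ with $C_1$ a large constant. Then:

- if $i>k_0$, $j\ge0$ and $p_{ij}>0$, then $h_j-h_i\le t$;
- by (a), every subinterval of $[h_{\bar k},h_{k_0}]$ of length $t$ contains between $c\alpha t$ and $C\alpha t$ heights.

Take $k'<k$ with $k\ge k_1$ and $h_{k'}-h_k\le2L\rho$. It suffices to prove that $\|v_k-v_{k'}\|=o(\rho)$.

Let $n=\lceil L^3\rceil$, and divide $(h_{k'},h_{k'}+4nt]$ into $n$ windows of length $4t$. By (a), the constant in $k_1$ can be chosen so that $h_{k_0}>h_{k'}+4nt$. Call an index $i\le k$ *live* if $h_i\le h_{k'}+4nt$. Every live index exceeds $k_0$, and there are at most $C\alpha nt$ of them. The bounds on $\rho$ give

$$
nt=o(1),\qquad nt/\alpha\le Cnt\,\omega\le C\rho^2/L.\tag{B.7}
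$$

Run two independent Markov chains with transition probabilities $p_{ij}$, starting from $k$ and $k'$. Stop each at its first index that is not live. Say that a chain is *killed* if it stops at $-1$. By Lemma 8(b), this has probability at most $Cnt$.

*(Total displacement.)* For either chain, let $\pi_i$ be the probability of visiting the live index $i$. Put $\mathcal D=\sum\pi_iD_i$ and $\Sigma=\sum\pi_i\sigma_i^2$. Let $j_0$ be the largest index below $k$ that is not live.

A chain that is not killed stops at an index $j$ with $\|v_j-v_{j_0}\|\le C\rho$. Summing (B.5) along the chain with $o=v_{j_0}$ gives

$$
\mathcal D-2\Sigma\le C\rho^2+Cnt\,\omega\le C\rho^2 .
$$

By (B.4), Lemma 8(a) and (B.7), we also have $\lambda\Sigma\le\mathcal D+C_\lambda\rho^2/L$ for every fixed $\lambda$. Since $\lambda$ is arbitrary,

$$
\mathcal D\le C\rho^2,\qquad\Sigma=o(\rho^2).\tag{B.8}
$$

By (B.3), the vectors $v_i$ along a chain form a martingale plus a remainder. The martingale increment from $i$ has variance at most $D_i$. Up to sign and negligible terms, the remainder is the sum of the orthogonal vectors $\sigma_ie_i$ over the indices already left. By (B.8), its maximal norm is $o(\rho)$ in root mean square.

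*(A window with little displacement.)* For some window, the terms of $\mathcal D$ with heights in that window, summed over both chains, total at most $C\rho^2/L^3$. A chain that is not killed enters this window in its lowest quarter. Let $Z$ and $Z'$ be the vectors $v_i$ at entry, set to zero if the chain was killed earlier.

With probability $1-o(1)$, the following three statements hold.

1. Neither chain is killed.
2. Every jump made from the window raises the height by at most $\rho L^{-1/4}$. Indeed, by Lemma 8(d), the squares of these jumps have expected sum at most $C\rho^2/L$.
3. While in the window, the vector of each chain stays within $o(\rho)$ of its value at entry. This follows from Doob's inequality and the bound on the remainder.

Fix $\theta>0$. Suppose that 1–3 hold and that $\|Z-Z'\|\ge\theta\rho$. Let $i$ be any index with height in the middle half of the window. By 2, each chain visits an index $j<i$ with $h_j-h_i\le\rho L^{-1/4}$. By 3, one of these two indices has $\|v_j-v_i\|\ge\theta\rho/3$. Lemma 8(c) then gives

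$$
\alpha\Delta_i\ge c\sqrt\theta\,L^{1/8}.
$$

There are at least $c\alpha t$ such indices $i$, and their decrements $\Delta_i$ sum to at most $4t$. This is a contradiction for large $\alpha$. Hence $\|Z-Z'\|/\rho\to0$ in probability.

*(Conclusion.)* If both chains enter the window, their entry heights differ by at most $t$, so $\|Z-Z'\|\le C\rho$. With (B.7), this gives $\mathbb E\|Z-Z'\|^2\le C\rho^2$. Therefore $\mathbb E\|Z-Z'\|=o(\rho)$. Optional stopping gives $\|v_k-\mathbb EZ\|=o(\rho)$ and $\|v_{k'}-\mathbb EZ'\|=o(\rho)$. Thus $\|v_k-v_{k'}\|=o(\rho)$, as required. ∎

By Proposition 7, the pair $(10\sqrt\omega,\lceil\epsilon\alpha/2\rceil)$ is admissible. Apply Proposition 9(b) until $\rho\in[\omega L^5,2\omega L^5)$. The starting index increases in total by $O(\alpha\sqrt\omega L^4+L)=o(\alpha)$. Proposition 9(a) now gives

$$
0\le\frac{k+1}\alpha-\bar V(h_k)\le C\omega L^6\qquad\text{for }\ \tfrac34\epsilon\alpha\le k\le\bar k.\tag{B.9}
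$$

*Step 5: An arbitrary number of removed scenarios*

Fix a large $\alpha$ and let $d\to\infty$. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1) in the following form. Consider a class of VC dimension $O(d)$, and the empirical measure $Q_N$ of $N\ge cm$ independent samples from any law $Q$. With probability at least $1-2e^{-d}$, every set $A$ in the class satisfies

$$
|Q_N(A)-Q(A)|\le\sqrt{\gamma\,Q(A)}+\gamma,\qquad\gamma=CL/\alpha.\tag{B.10}
$$

This applies to the violation sets of decisions, which are unions of two half-spaces, and to differences of two such sets.

Passing to subsequences, we may assume that $q_1$ is constant, with $|q_1-\epsilon\alpha|\le1$. For any choice of the last $q_2$ scenarios, $\hat h_{q_1+1}\le h^\star\le\hat h_{q_1}$. Theorem 1 and (B.9) therefore give $|h^\star-J(\epsilon)|\le C\omega L^6$ with probability tending to one. By (B.1), it follows that $V(x^\star)\ge\epsilon-C\omega L^6$.

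The decision $x^\star$ satisfies every scenario of $P_{q_1+1}$. By Lemma 4 and (B.10), its violation probability conditional on $\hat K_{q_1}$ is at most $3\gamma$. Since $\mathbb P(\hat K_{q_1})\to1-(q_1+1)/\alpha$, we obtain $V(x^\star)\le\epsilon+CL/\alpha$ with probability tending to one. This proves (5). ∎

## Appendix C. Proof of Theorem 3

*Step 1: Optimal discarding gains at least a constant times $\alpha^{-2/3}$ on the sample*

Fix $h$ near $J(\epsilon)$ and a small $t>0$. Multiply each pair $(\xi_i,u_i)$ by the sign of $\xi_i$. Then $\xi_i\ge0$, and the $u_i$ are still standard normal and independent of the $\xi_i$. Put

$$
I=\{i:h<\xi_i\le h+t\},\qquad g=|I|^{-1/2}\sum_{i\in I}u_i,\qquad w=t\,g/\|g\|.
$$

We have $|I|/m\to\tau=\bar V(h)-\bar V(h+t)$, and $ct\le\tau\le Ct$.

A Gaussian sample mean is independent of the centered sample. Hence, given $g$ and the $\xi_i$, the projections $u_i^\top g/\|g\|$ are jointly distributed as $\Gamma_i$ for $i\notin I$ and as $\Gamma_i-\bar\Gamma+\|g\|/\sqrt{|I|}$ for $i\in I$. Here the $\Gamma_i$ are independent standard normals and $\bar\Gamma$ is their mean over $I$. The shift on $I$ converges to $\vartheta=(\alpha\tau)^{-1/2}$.

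Suppose $\vartheta\le1$. A scenario with $\xi_i=h+ta$, where $0<a\le1$, is satisfied by $(h,0,w)$ when its projection lies in $[a,a+2h/t]$. Let $\varphi$ be the standard normal density. For small $t$, the shift increases the probability of this event by at least

$$
\vartheta\big(\varphi(1)-\varphi(2h/t-1)\big)\ge\vartheta/5.
$$

By the law of large numbers and $\kappa_h(x)\le Cx^2$, the fraction of scenarios violated by $(h,0,w)$ converges to a limit of at most

$$
\bar V(h)+Ct^2-\tau\vartheta/5\ \le\ \bar V(h)+Ct^2-c\sqrt{t/\alpha}.
$$

Take $t$ to be a small constant times $\alpha^{-1/3}$. For large $\alpha$ we then have $\vartheta\le1$, and the last expression is at most $\bar V(h)-2c_1\alpha^{-2/3}$ for some $c_1>0$. Choose $h$ with $\bar V(h)=\epsilon+c_1\alpha^{-2/3}$. With probability tending to one, $(h,0,w)$ violates fewer than $r$ scenarios, and so $\tilde h\le h$.

*Step 2: This gain forces a large error*

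Return to the original scenarios, with empirical measure $\mathbb P_m$. Let $A$ be the violation set of $\tilde x=(\tilde h,\tilde\beta,\tilde w)$, and let $A_0=\{|\xi|>\tilde h\}$. All statements below hold with probability tending to one.

By (B.1), (B.10) and Step 1, we have $\epsilon\le\bar V(\tilde h)\le\epsilon+C\sqrt\gamma$. Thus $\tilde h$ is near $J(\epsilon)$. Step 1 and (B.1) also give

$$
\mathbb P_m(A_0)-\mathbb P_m(A)\ge\tfrac12c_1\alpha^{-2/3},\qquad \mathbb P(A_0)-\mathbb P(A)\le0.
$$

Applying (B.10) to $A_0\setminus A$ and $A\setminus A_0$ yields

$$
\tfrac12c_1\alpha^{-2/3}\le2\sqrt{\gamma\,\mathbb P(A\triangle A_0)}+2\gamma .
$$

Hence $\mathbb P(A\triangle A_0)\ge c\,\alpha^{-1/3}/L$.

For a new scenario, let $\chi=z^\top\tilde\beta+u^\top\tilde w$. Since $f$ is bounded, $\mathbb P(A\triangle A_0)\le C\,\mathbb E\min\{|\chi|,1\}$. The slope condition and the monotonicity of $\kappa_{\tilde h}$ on $[0,\infty)$ give $\kappa_{\tilde h}(x)\ge c\min\{x^2,1\}$. By (B.1) and Jensen's inequality,

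$$
V(\tilde x)-\bar V(\tilde h)\ge c\,\mathbb P(A\triangle A_0)^2,
$$

which proves (6).

*Step 3: Domination*

Let $\mathcal E$ be the right side of (6). Choose $k$ so that $(k+1)/\alpha$ is within $1/\alpha$ of $\bar V(\tilde h)+\mathcal E/2$. For large $\alpha$, this $k$ lies in the range of (B.9). Theorem 1 holds simultaneously for the finitely many stages in that range. Since $\nu=1$, we have $\omega L^6=o(\mathcal E)$ as $\alpha\to\infty$. Therefore

$$
\bar V(\hat h_k)>\bar V(\tilde h),\qquad V(x_k^\star)<\bar V(\tilde h)+\mathcal E\le V(\tilde x).
$$

The first inequality gives $\hat h_k<\tilde h$, and the second is the remaining claim. ∎
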